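# Cubic Local Growth of Piecewise Linear Minimization in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic subgradient methods can be accelerated when the objective satisfies a growth condition $\|x-x_*\|\le c\,(F(x)-F_*)^\theta$. Piecewise linear problems, such as hinge or absolute loss with an $\ell_1$ regularizer, satisfy it with $\theta=1$ but with an unquantified constant $c$. We determine how such objectives actually grow when the dimension is proportional to the sample size $n$ and arbitrary bounded data are perturbed by Gaussian noise of fixed relative size. The $\epsilon$-sublevel set has radius of order $\min\{\epsilon^{1/3},n^2\epsilon\}$, with upper and lower bounds that match up to constants. Hence the constant for $\theta=1$ is of order $n^2$, and $\theta=1/3$ is the largest exponent whose constant is independent of the dimension. As a consequence, the accelerated stochastic subgradient method needs $\widetilde O(\epsilon^{-4/3})$ passes over the data, and a restarted primal–dual method needs $\widetilde O(\epsilon^{-1/3})$. Neither bound depends on the dimension.

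## 1. Introduction

We study the piecewise linear problem

$$
\min_{x\in\mathcal K}\;F(x)=\frac1n\Big[\sum_{i=1}^n\ell_i(a_i^\top x-b_i)+\sum_{j=1}^dR_j(x_j)+p^\top x\Big],\tag{1}
$$

where $\mathcal K$ is a box, the losses $\ell_i$ and regularizers $R_j$ are convex and piecewise linear, and the $a_i^\top$ are the rows of a matrix $A$. Write $F_*$ for the optimal value, $x_*$ for the minimizer and $\mathrm{gap}(x)=F(x)-F_*$. The local growth condition on the sublevel set $\mathcal S_\epsilon=\{x:\mathrm{gap}(x)\le\epsilon\}$ is

$$
\|x-x_*\|\le c\,\mathrm{gap}(x)^\theta\qquad\text{for all }x\in\mathcal S_\epsilon.\tag{2}
$$

Xu, Lin and Yang (2016) proved that (2) lowers the complexity of stochastic subgradient methods to $\widetilde O(c^2G^2/\epsilon^{2(1-\theta)})$, where $G$ bounds the stochastic subgradients. Piecewise linear minimization is their leading example, since it has $\theta=1$ and therefore a linear rate.

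That conclusion depends on $c$, which comes from polyhedral geometry and can be arbitrarily large. The quantity that drives their analysis at a given accuracy is the radius

$$
B_\epsilon=\max_{x\in\mathcal S_\epsilon}\|x-x_*\|.
$$

To know whether local growth helps on a large instance at moderate accuracy, one needs $B_\epsilon$ as a function of both $\epsilon$ and the dimension. We determine this function.

The answer involves an exponent that is not visible in the form of the objective. The following heuristic explains it. At the solution, $d$ of the $n+d$ piecewise linear terms sit at kinks. A fraction $\lambda$ of these can leave their kinks at a marginal price below $\lambda$. A fraction $\lambda$ of the other terms lie within distance $\lambda$ of a kink and obstruct movement. The two counts balance, so a displacement of size $\lambda$ costs about $\lambda\cdot\lambda\cdot\lambda$.

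Our results, under the model of Section 3, are as follows.

- In Section 4, we prove that (2) holds on all of $\mathcal K$ with $\theta=1/3$ and a constant independent of $n$ and $d$. It also holds with $\theta=1$ and $c=O(n^2)$.
- In Section 5, we prove the matching lower bound $B_\epsilon\gtrsim\min\{\epsilon^{1/3},n^2\epsilon\}$. Linear growth therefore takes over only below accuracy $n^{-3}$.
- In Section 6, we derive dimension-free rates. The standard bound of $O(\epsilon^{-2})$ passes for stochastic subgradient methods becomes $\widetilde O(\epsilon^{-4/3})$. The standard bound of $O(\epsilon^{-1})$ passes for primal–dual methods becomes $\widetilde O(\epsilon^{-1/3})$.
- In Section 7, we give examples from classification and robust regression.

## 2. Related Work

Linear growth of polyhedral functions goes back to Hoffman (1952). Yang and Lin (2018) and Xu, Lin and Yang (2016) turned growth conditions into rates for subgradient methods, and expressed these rates through $B_\epsilon$. Xu, Yan, Lin and Yang (2016) did the same for smoothing. Applegate et al. (2023) and Fercoq (2022) obtained linear rates for restarted primal–dual methods. All these results take the growth constant as given.

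The closest earlier results bound such constants for random data. Spielman and Teng (2003) bounded the slacks of the optimal basis of a perturbed linear program. Anagnostides and Sandholm (2024) proved that perturbed matrix games satisfy a linear error bound with a constant polynomial in the dimensions and the inverse noise level. Xiong (2025) showed that a restarted primal–dual method identifies the optimal basis of a Gaussian planted linear program in $\widetilde O(n^{2.5})$ iterations. These works use other distributions, and the first two allow smaller noise than we do. Their bounds concern the linear regime and deteriorate with the dimension. Other work computes the optimal values of random linear programs (Bakhshi et al., 2024; Stojnic, 2024). We know of no earlier sharp, dimension-free growth exponent for these problems.

Aldous and Percus (2003) proposed classifying random optimization problems by the cost of moving a given distance from the optimum. From cavity calculations and simulations, they predicted exponent 3 for matching and the traveling salesman problem in Hamming distance. We prove a law of this type for a different class, and do not address their prediction.

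Several tools are borrowed:

- the change of variables from data to solution (Spielman and Teng, 2003);
- the Hubbard–Stratonovich decomposition into product measures, as used by Bauerschmidt and Bodineau (2019);
- counting small singular values by Schur complements, as in Cacciapuoti et al. (2013);
- the separate treatment of nearly sparse vectors (Rudelson and Vershynin, 2008);
- restoring feasibility by a convex combination (Robinson, 1975).

## 3. Preliminaries

For vectors of any length, $|x|$ is the Euclidean norm, $\|x\|=|x|/\sqrt n$ and $\langle x,y\rangle=x^\top y/n$. We use $\|\cdot\|$ in (2) and in $B_\epsilon$. Matrix norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$.

**Assumption 1.** For some constant $K\ge2$, the following hold.

1. $n/K\le d\le Kn$.
2. Each $\ell_i:\mathbb R\to\mathbb R$ is convex and piecewise linear with at least one kink. Each $R_j$ is convex and piecewise linear on a compact interval of positive length, and equals $+\infty$ outside it. The endpoints count as kinks, and $\mathcal K$ is the product of these intervals.
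3. All kinks and slopes lie in $[-K,K]$. Distinct kinks of one function differ by at least $1/K$, and so do distinct slopes.
4. $A=\bar A+\rho_AZ/\sqrt n$, $b=\bar b+\rho_bg_b$ and $p=\bar p+\rho_pg_p$, where $Z,g_b,g_p$ have independent standard normal entries and $\rho_A,\rho_b,\rho_p\in[1/K,K]$. The means are arbitrary subject to $\|\bar A\|_{\rm op},\|\bar b\|,\|\bar p\|\le K$.

**Remark:** In this scaling, the diameter of $\mathcal K$ and the Lipschitz constant of $F$ are of order at most one. As in smoothed analysis of linear programs, all of $A,b,p$ are perturbed. The noise level is any fixed constant, and we do not claim polynomial dependence on it.

The letters $C$ and $\kappa$ denote large and small positive constants that depend only on $K$ and may change between occurrences. Numbered constants are fixed. By standard Gaussian bounds, the event

$$
\Omega_0=\{\|A\|_{\rm op}\le C_0,\ \|b\|\le C_0,\ \|p\|\le C_0\}
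$$

has probability at least $1-Ce^{-\kappa n}$.

The dual of (1) has losses $R_j^*$, regularizers $\ell_i^*$ and data $(-A^\top,p,b)$. It satisfies Assumption 1 with a larger $K$, so every result below also applies to it.

### 3.1 Cells and Slacks

Index the $d$ regularizers ("column indices") and the $n$ losses ("row indices") by one letter $l$, and call the corresponding function $\phi_l$. Put $y=(x,z)$ and $s=(v,u)$ in $\mathbb R^{d+n}$. The optimality conditions are

$$
b=Ax-z,\qquad p=-A^\top u-v,\qquad s_l\in\partial\phi_l(y_l)\ \text{ for all }l.\tag{3}
$$

The graph of $\partial\phi_l$ is a staircase with at most $C$ horizontal and vertical segments. A *cell* is a choice of one relatively open segment for each $l$. For a given cell, let $\mathcal V$ and $\mathcal H$ be the sets of indices with vertical and horizontal segments. Let $I$ be the set of row indices in $\mathcal V$ and $J$ the set of column indices in $\mathcal H$.

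A point of the cell is specified by its free coordinates: $t_l=s_l$ for $l\in\mathcal V$ and $t_l=y_l$ for $l\in\mathcal H$. Each $t_l$ ranges over an open interval $T_l$ of length at least $1/K$. Each $T_l$ has at least one finite endpoint, and all finite endpoints lie in $[-K,K]$. For $l\in J$ both endpoints are finite. The *slack* $\sigma_l$ is the distance from $t_l$ to the nearest endpoint of $T_l$.

The next three lemmas are proved in the appendix.

**Lemma 1.** Almost surely (3) has a unique solution $(y_*,s_*)$. It lies in a cell $\pi$ for which $M=A_{IJ}$ is square and invertible. If $\varphi_A,\varphi_b,\varphi_p$ are the densities of the data, then $(\pi,A,t)$ has density

$$
\varphi_A(A)\,\det(M)^2\,\varphi_b(Ax_*-z_*)\,\varphi_p(-A^\top u_*-v_*)\prod_l\mathbf 1\{t_l\in T_l\}.\tag{4}
$$

From now on, $\mathcal V,\mathcal H,I,J,t,\sigma$ refer to this solution.

**Lemma 2.** There are a constant $\Lambda$, an auxiliary random vector $\vartheta$, and an event $\Omega$ determined by $\mathcal F=(\pi,A,\vartheta)$, such that:

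1. $\Pr(\Omega)\ge1-Ce^{-\kappa n}$, and on $\Omega$ we have $\|A\|_{\rm op}\le C_0$ and $\|\vartheta\|\le C$.
2. Given $\mathcal F$, on $\Omega$, the $t_l$ are independent with densities proportional to $\exp(\vartheta_lt-\Lambda t^2/2)$ on $T_l$. The density of $t_l$ is at most $C(1+|\vartheta_l|)$. On $T_l\cap[-K-1,K+1]$ it is at least $\kappa e^{-C\vartheta_l^2}$.
3. For every cell $\varpi$, $\Pr(\pi=\varpi,\ \Omega\mid A,b)\le e^{-\kappa n}$.

**Lemma 3.** The following hold.

1. For each integer $1\le k\le n$ and $\lambda=k/n$, with probability at least $1-e^{-k}$,
$$\lambda^2\operatorname{tr}(M^\top M+\lambda^2)^{-1}\le Ck.$$
2. $\mathrm E\|M^{-1}\|_F^2\le Cn^2$.
3. Let $\varsigma\in\{\pm1\}^n$ be any function of $\pi$. With probability at least $1-Ce^{-\kappa n}$, every $h\in\mathbb R^d$ with $\|h\|=1$ has at least $\kappa n$ indices with $|h_j|\ge\kappa$, or at least $\kappa n$ indices with $\varsigma_i(Ah)_i\ge\kappa$.

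### 3.2 The Excess Function

For a displacement $\Delta=(h,\zeta)\in\mathbb R^{d+n}$, define its residual and its excess by

$$
q(\Delta)=\zeta-Ah,\qquad \Gamma(\Delta)=\frac1n\sum_l\big[\phi_l(y_{*l}+\Delta_l)-\phi_l(y_{*l})-s_{*l}\Delta_l\big].
$$

Each summand is convex, nonnegative and zero at the origin, so $\Gamma$ is nondecreasing along rays. We use three direct consequences of (3) and Assumption 1.

- **(G1)** If $q(\Delta)=0$, then $\Gamma(\Delta)=\mathrm{gap}(x_*+h)$.
- **(G2)** For $l\in\mathcal V$, the $l$-th summand is at least $\sigma_l|\Delta_l|$.
- **(G3)** For $l\in\mathcal H$, suppose that $t_l$ is within $\tau$ of the endpoint of $T_l$ toward which $\Delta_l$ points. Then the $l$-th summand is at least $(|\Delta_l|-\tau)/K$.

## 4. Cubic Growth

**Theorem 1.** Suppose Assumption 1 holds, and let $\delta\in(0,1)$.

(a) With probability at least $1-\delta$, all $x\in\mathcal K$ satisfy
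$$\|x-x_*\|\le C\,\mathrm{gap}(x)^{1/3}+\frac{C\log(2/\delta)}n.$$

(b) With probability at least $1-\delta-Ce^{-\kappa n}$, all $x\in\mathcal K$ satisfy $\|x-x_*\|\le Cn^2\,\mathrm{gap}(x)/\delta$.

(c) With probability at least $1-2\delta-Ce^{-\kappa n}$, condition (2) holds on all of $\mathcal K$ with $\theta=1/3$ and $c=C/\sqrt\delta$.

**Remark:** The theorem needs no growth, rank or nondegeneracy condition on the unperturbed problem.

The proof has two parts. We first show that the directions that (G2) charges little form a set of effective dimension $O(k)$, where $k$ is a scale parameter. We then show that the $O(k)$ nearest kinks obstruct all these directions at once.

### 4.1 Covering the Cheap Directions

For an integer $1\le k\le n$, put $\lambda=k/n$ and

$$
\mathcal D_k=\Big\{\Delta:\ \|\Delta\|\le1,\quad\|q(\Delta)\|\le\lambda,\quad\frac1n\sum_{l\in\mathcal V}\sigma_l|\Delta_l|\le\lambda^2\Big\}.
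$$

**Lemma 4.** On an event contained in $\Omega$ and of probability at least $1-Ce^{-\kappa k}$:

1. At most $Ck$ indices $l\in\mathcal V$ have $\sigma_l\le\lambda$.
2. $\mathcal D_k$ is covered by at most $e^{Ck}$ ellipsoids $\{Vw:\|w\|\le1\}$, each with $\|V\|_F^2\le Ck$.

The event and the ellipsoids are determined by $\mathcal F$ and $t_{\mathcal V}$.

*Proof.* Work on $\Omega$ and on the event of Lemma 3(1). Put $H=(M^\top M+\lambda^2)^{-1}$. Then $\|\lambda^2H\|_F^2\le Ck$ and $\|HM^\top\|_F^2\le\operatorname{tr}H\le Cn/\lambda$.

For any $\Delta$, write $q=q(\Delta)$. We have $Mh_J=\zeta_I-A_{IJ^c}h_{J^c}-q_I$, and hence

$$
h_J=\lambda^2Hh_J+HM^\top(\zeta_I-A_{IJ^c}h_{J^c}-q_I).
$$

Since $\Delta=(h,Ah+q)$ and $\Delta_{\mathcal V}=(h_{J^c},\zeta_I)$, this gives a representation

$$
\Delta=V_1h+V_2\,(q/\lambda)+\Psi\Delta_{\mathcal V},\tag{5}
$$

where the matrices depend only on $(\pi,A)$ and satisfy $\|V_1\|_F^2,\|V_2\|_F^2\le Ck$ and $\|\Psi\|_F^2\le Cn/\lambda$.

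For $l\in\mathcal V$, let $\Psi_l$ be the corresponding column of $\Psi$ and set

$$
\beta_l=1+\sqrt\lambda\,|\Psi_l|,\qquad\psi_l=\Psi_l/\beta_l,\qquad\omega_l=\frac{\sigma_l}{\lambda\beta_l}.
$$

Then $\sum\beta_l^2\le Cn$ and $|\psi_l|\le\lambda^{-1/2}$. Given $\mathcal F$, the $\omega_l$ are independent, with densities at most $C\lambda\beta_l(1+|\vartheta_l|)$. By Cauchy–Schwarz, these bounds sum to at most $Ck$. Therefore

$$
W=\sum_{l\in\mathcal V}\min\{1,\omega_l^{-3/2}\}
$$

has conditional mean at most $Ck$. By Chernoff's bound, $W\le Ck$ with conditional probability at least $1-e^{-k}$. Assume this. The set $E_0=\{l:\omega_l\le1\}$ has at most $W$ elements and contains every $l\in\mathcal V$ with $\sigma_l\le\lambda$. This proves the first claim.

Now let $\Delta\in\mathcal D_k$ and $\alpha_l=\beta_l\Delta_l$. Then $\Psi\Delta_{\mathcal V}=\sum\alpha_l\psi_l$ and $\sum\omega_l|\alpha_l|\le k$. Define

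$$
E=\{l\notin E_0:\sqrt{\omega_l}\,|\alpha_l|>1\}.
$$

We have $|E|\le\sum_{l\in E}\sqrt{\omega_l}\le k$. The number of subsets of $\mathcal V\setminus E_0$ that satisfy the last inequality is at most

$$
e^k\prod_{l\notin E_0}\big(1+e^{-\sqrt{\omega_l}}\big)\le e^{k+2W}\le e^{Ck}.
$$

Put $w_l=\lambda^{-1/2}\omega_l^{3/4}\alpha_l$ for $l\notin E_0\cup E$, and $w_l=0$ for $l\in E$. Then $|w|^2\le\lambda^{-1}\sum\omega_l|\alpha_l|\le n$. Let $V_3$ have columns $\lambda^{1/2}\omega_l^{-3/4}\psi_l$ for $l\notin E_0$. Then $\|V_3\|_F^2\le W$ and $\sum_{l\notin E_0\cup E}\alpha_l\psi_l=V_3w$.

Let $\Pi$ be the orthogonal projection onto the span of $\{\psi_l:l\in E_0\cup E\}$, so that $\|\Pi\|_F^2\le Ck$. By (5),

$$
\Delta=\Pi\Delta+\Pi^\perp\big(V_1h+V_2(q/\lambda)+V_3w\big).
$$

Each of $\Delta,h,q/\lambda,w$ has norm $\|\cdot\|$ at most one. So $\Delta$ lies in the ellipsoid of $V=2[\Pi,\Pi^\perp V_1,\Pi^\perp V_2,\Pi^\perp V_3]$, which depends on $\Delta$ only through $E$. ∎

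### 4.2 A Robust Growth Inequality

The next statement allows a nonzero residual, which Section 6 will need.

**Proposition 1.** For every integer $k\ge1$, with probability at least $1-Ce^{-\kappa k}$, all $\Delta=(h,\zeta)$ satisfy

$$
\|h\|\le C\Big(\Gamma(\Delta)^{1/3}+\|q(\Delta)\|^{1/2}+\frac kn\Big).\tag{6}
$$

*Proof.* Let $\kappa_0$ be a small constant, fixed after the others. We first show that for each $k\le\kappa_0n$, with probability at least $1-Ce^{-\kappa k}$,

$$
\|\Delta\|\ge C_2\lambda\ \text{ and }\ \|q(\Delta)\|\le\lambda\|\Delta\|\quad\Longrightarrow\quad\Gamma(\Delta)\ge\lambda^3.\tag{7}
$$

Choose $\varsigma$ so that, for each row index $i\in\mathcal H$, the interval $T_i$ has a finite endpoint on the side $\varsigma_i$. Condition on $\mathcal F$ and $t_{\mathcal V}$, and assume the events of Lemma 3(3) and Lemma 4. The set $\mathcal D_k$ and its cover are now fixed, while the $t_l$ for $l\in\mathcal H$ remain independent.

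*Step 1: a cheap direction points toward many endpoints.* Let $\Delta\in\mathcal D_k$ with $\|\Delta\|=1$. Since $1\le(1+C_0)\|h\|+\lambda$, we have $\|h\|\ge\kappa$. Apply Lemma 3(3) to $h/\|h\|$, and use $\|\zeta-Ah\|\le\kappa_0$. For a constant $\gamma\in(0,1)$ and small $\kappa_0$, we obtain at least $3\gamma n$ indices with $|\Delta_l|\ge\gamma$, each of which is a column index or a row index with $\operatorname{sign}\Delta_l=\varsigma_l$.

By Lemma 4(1) and the definition of $\mathcal D_k$, at most $Ck+k/\gamma\le\gamma n$ of them lie in $\mathcal V$. At most $\gamma n$ have $|\vartheta_l|>C/\sqrt\gamma$. So at least $\gamma n$ lie in

$$
\mathcal G=\{l\in\mathcal H:|\vartheta_l|\le C/\sqrt\gamma\}.
$$

For each of these, $\Delta_l$ points toward a finite endpoint of $T_l$.

*Step 2: some of those endpoints are close.* Put $\tau=C_1\lambda$ with $C_1\ge K$ to be chosen, and take $\kappa_0$ small enough that $\tau\le1/K$. For $l\in\mathcal G$, let $\chi_l^+$ and $\chi_l^-$ indicate that $t_l$ is within $\tau$ of the right and left endpoint of $T_l$. By Lemma 2(2), each has mean at most $C\tau$. Each has mean at least $\kappa\tau$ when its endpoint is finite.

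Let $\eta(r)=\min\{1,(2r/\gamma-1)_+\}$ and

$$
X(\Delta)=\sum_{l\in\mathcal G}\big[\chi_l^+\eta(\Delta_l)+\chi_l^-\eta(-\Delta_l)\big].
$$

The summands are independent and lie in $[0,1]$, and $\operatorname{Var}X(\Delta)\le C\tau n$. By Step 1, $\mathrm EX(\Delta)\ge\kappa\tau n$ for every $\Delta\in\mathcal D_k$ with $\|\Delta\|=1$.

Fix one ellipsoid of the cover, with matrix $V$, and let $Y$ be the supremum of $|X-\mathrm EX|$ over it. Put $\chi_l=\max\{\chi_l^+,\chi_l^-\}$, and let the $\varepsilon_l$ be independent random signs. The $l$-th summand vanishes at $\Delta_l=0$ and is $(2\chi_l/\gamma)$-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand, 1991) give

$$
\mathrm EY\le C\,\mathrm E\sup_{\|w\|\le1}\Big|\sum_{l\in\mathcal G}\varepsilon_l\chi_l(Vw)_l\Big|\le C\sqrt{n\tau}\,\|V\|_F\le C\sqrt{\tau nk}.
$$

We now use Talagrand's inequality (Massart, 2000, Theorem 3). For a supremum $Y$ of absolute values of centered sums of independent terms bounded by one, each sum having variance at most $\nu$, it states that

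$$
\Pr\big(Y>2\mathrm EY+C\sqrt{\nu r}+Cr\big)\le e^{-r}.
$$

Take $r$ to be a large multiple of $k$, and take a union bound over the cover. With probability at least $1-e^{-k}$, every $\Delta\in\mathcal D_k$ with $\|\Delta\|=1$ satisfies

$$
X(\Delta)\ge\big(\kappa C_1-C\sqrt{C_1}-C\big)k\ge k.
$$

Here $\kappa$ and $C$ do not depend on $C_1$, so the last inequality holds for large $C_1$.

*Step 3: proof of (7).* Put $C_2=4C_1/\gamma$. Let $\|\Delta\|=1$ and $\|q(\Delta)\|\le\lambda$. If $\Delta\notin\mathcal D_k$, then (G2) gives $\Gamma(C_2\lambda\Delta)\ge C_2\lambda^3$.

If $\Delta\in\mathcal D_k$, then at least $k$ summands of $X(\Delta)$ are positive. For each of them, $C_2\lambda|\Delta_l|\ge2\tau$ and $t_l$ is within $\tau$ of the endpoint toward which $\Delta_l$ points. By (G3),

$$
\Gamma(C_2\lambda\Delta)\ge\frac{k\tau}{nK}\ge\lambda^3.
$$

Monotonicity along rays now yields (7).

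*Step 4: all scales.* We may assume $\Gamma(\Delta)<\infty$, so that $x_*+h\in\mathcal K$ and $\|h\|\le C$. Thus (6) is trivial if $k>\kappa_0n$ or $\|h\|<C_2k/n$.

Otherwise, by a union bound, (7) holds for all integers $k'\in[k,\kappa_0n]$ with probability at least $1-Ce^{-\kappa k}$. Take the largest such $k'$ with $C_2k'/n\le\|h\|$. Then $k'/n\ge\kappa\|h\|$, and (7) gives $\|q(\Delta)\|\ge\kappa\|h\|^2$ or $\Gamma(\Delta)\ge\kappa\|h\|^3$. ∎

*Proof of Theorem 1.* Part (a) is Proposition 1 with $q(\Delta)=0$ and $k=\lceil C\log(2/\delta)\rceil$, together with (G1).

For (b), work on $\Omega$ and let $\Delta=(h,Ah)$. From $h_J=M^{-1}(\zeta_I-A_{IJ^c}h_{J^c})$ we get $h=\Phi\Delta_{\mathcal V}$, where $\Phi$ depends only on $(\pi,A)$ and $\|\Phi\|_F\le C(\|M^{-1}\|_F+\sqrt n)$. By (G2),

$$
\|h\|\le\sqrt n\,\Gamma(\Delta)\max_{l\in\mathcal V}\frac{|\Phi_l|}{\sigma_l}.
$$

Given $\mathcal F$, the maximum exceeds $r$ with probability at most

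$$
\frac Cr\sum_{l\in\mathcal V}(1+|\vartheta_l|)\,|\Phi_l|\le\frac{C\sqrt n\,\|\Phi\|_F}r.
$$

By Lemma 3(2), the expectation of this bound on $\Omega$ is at most $Cn^{3/2}/r$. Take $r=Cn^{3/2}/\delta$.

Part (c) follows from (a) and (b), because

$$
\min\Big\{\frac{\log(2/\delta)}n,\ \frac{n^2\,\mathrm{gap}(x)}\delta\Big\}\le\log^{2/3}(2/\delta)\,\delta^{-1/3}\,\mathrm{gap}(x)^{1/3}.\qquad∎
$$

## 5. The Exponent Cannot Be Improved

**Theorem 2.** Suppose Assumption 1 holds and $n\ge C$. For every $\epsilon\in(0,1]$, with probability at least $\max\{\kappa,\,1-Ce^{-\kappa n\epsilon^2}\}$,

$$
B_\epsilon\ge\kappa\min\{\epsilon^{1/3},\,n^2\epsilon\}.
$$

**Remark:** The lower bound holds for every admissible choice of means, losses and regularizers. Together with Theorem 1, it gives

$$
\kappa\,\epsilon^{1/3}\le\mathrm EB_\epsilon\le C\epsilon^{1/3}\qquad(n^{-3}\le\epsilon\le1).
$$

For $\theta\in[1/3,1]$ and $\epsilon\ge n^{-3}$, the best constant in (2) is of order $n^{3\theta-1}$. It is at most $Cn^{3\theta-1}/\delta$ on the events of Theorem 1, and at least $\kappa n^{3\theta-1}$ with probability at least $\kappa$. In particular, the linear-rate guarantee obtained from $\theta=1$ carries a factor $c^2$ of order $n^4$.

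We use the fact that the solution responds to noise in the linear term. It is proved in the appendix.

**Lemma 5.** For $n\ge C$, $\ \mathrm E\langle g_p,x_*\rangle\le-\kappa$.

*Proof of Theorem 2.* Let $\xi\in\mathbb R^d$ be a fresh standard Gaussian vector. Write $F_*(p)$ for the optimal value as a function of the linear term. For $0\le\mu\le1$, define the gain

$$
U(\mu)=\max_{x\in\mathcal K}\big\{\mu\langle\xi,x-x_*\rangle-\mathrm{gap}(x)\big\}=F_*(p)-\mu\langle\xi,x_*\rangle-F_*(p-\mu\xi).
$$

It is nonnegative, convex and zero at $\mu=0$, hence nondecreasing. We show that it is large on average, and that it can be large only if the sublevel sets are wide.

*The mean gain.* Given $(A,b)$, the vector $p-\mu\xi$ has the law of $\bar p+(\rho_p^2+\mu^2)^{1/2}g_p$. Evaluating the objective with the latter linear term at $x_*$, and using Lemma 5, we get

$$
\mathrm EU(\mu)\ge-\big((\rho_p^2+\mu^2)^{1/2}-\rho_p\big)\,\mathrm E\langle g_p,x_*\rangle\ge\kappa\mu^2.\tag{8}
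$$

*The gain in terms of the radius.* Fix $1\le k\le n$ and assume the event of Lemma 4. Over the intersection of one ellipsoid with $\{\|\Delta\|\le1\}$, the supremum of $\langle\xi,h\rangle$ has mean at most $\|V\|_F/\sqrt n\le C\sqrt\lambda$. It is $n^{-1/2}$-Lipschitz in $\xi$. By Gaussian concentration and a union bound, $\sup_{\mathcal D_k}\langle\xi,h\rangle\le C\sqrt\lambda$ with probability at least $1-e^{-k}$.

For $x\in\mathcal K$, put $h=x-x_*$ and $\Delta=(h,Ah)$. By (G1) and (G2), $\Delta$ lies in $\max\{\|\Delta\|,\mathrm{gap}(x)/\lambda^2\}\cdot\mathcal D_k$. Hence, for some $C_3\ge1$,

$$
\langle\xi,h\rangle\le C_3\big(\lambda^{1/2}\|h\|+\lambda^{-3/2}\mathrm{gap}(x)\big).
$$

Set $\mu_k=\lambda^{3/2}/(2C_3)$, and let $x$ attain $U(\mu_k)$. Then

$$
0\le U(\mu_k)\le\tfrac12\lambda^2\|h\|-\tfrac12\mathrm{gap}(x).
$$

So $\mathrm{gap}(x)\le\lambda^2\|h\|$. Combined with (6), this gives $\|h\|\le C\lambda$ and $\mathrm{gap}(x)\le C_4\lambda^3$, for some $C_4\ge1$. Thus, with probability at least $1-Ce^{-\kappa k}$,

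$$
U(\mu_k)\le\lambda^2B_{C_4\lambda^3}\qquad\text{and}\qquad U(\mu_k)\le C\lambda^3.\tag{9}
$$

*From the mean to a probability bound.* By (9) and monotonicity,

$$
\Pr\big(U(\mu_k)>C(k'/n)^3\big)\le Ce^{-\kappa k'}\qquad(k\le k'\le n).
$$

Also $U(\mu_k)\le C\|\xi\|$ always. Summing the tail gives $\mathrm EU(\mu_k)^2\le C\lambda^6$. By (8) and the Paley–Zygmund inequality, $U(\mu_k)\ge\kappa\lambda^3$ with probability at least $\kappa$.

The two optimal values in the formula for $U$ are $Cn^{-1/2}$-Lipschitz functions of $(Z,g_b,g_p,\xi)$. The term $\langle\xi,x_*\rangle$ is conditionally centered Gaussian with variance at most $C/n$. So Gaussian concentration shows that $U(\mu_k)\ge\kappa\lambda^3$ also holds with probability at least $1-Ce^{-\kappa n\lambda^6}$.

Now intersect with (9). For a large constant $k_0$ and all $k_0\le k\le n$, we obtain

$$
\Pr\big(B_{C_4\lambda^3}\ge\kappa\lambda\big)\ge\max\{\kappa,\,1-Ce^{-\kappa n\lambda^6}\}.
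$$

Put $\epsilon_0=C_4(k_0/n)^3$. For $\epsilon\ge\epsilon_0$, choose the largest $k$ with $C_4\lambda^3\le\epsilon$. For $\epsilon<\epsilon_0$, convexity gives $B_\epsilon\ge(\epsilon/\epsilon_0)B_{\epsilon_0}$, which is at least $\kappa n^2\epsilon$ with probability at least $\kappa$. The other probability bound is vacuous in this range. ∎

## 6. Dimension-Free Acceleration

### 6.1 Stochastic Subgradient Method

Use the variable $x/\sqrt n$, whose Euclidean norm is $\|x\|$, and sample one loss uniformly at each step. On $\Omega_0$, the stochastic subgradients then satisfy $G^2\le Cn$. Under (2), the method ASSG-c of Xu, Lin and Yang (2016) finds a $2\epsilon$-optimal point with high probability in $\widetilde O(c^2G^2/\epsilon^{2(1-\theta)})$ iterations. Theorem 1(c) therefore gives the following.

**Corollary 1.** With probability at least $1-2\delta-Ce^{-\kappa n}$ over the data, ASSG-c run with $\theta=1/3$ and $c=C/\sqrt\delta$ needs $\widetilde O(n\,\delta^{-1}\epsilon^{-4/3})$ iterations. This is $\widetilde O(\delta^{-1}\epsilon^{-4/3})$ passes over the data, and the hidden factors do not depend on $n$ or $d$.

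### 6.2 A Primal–Dual Method

The residual term in (6) allows a much faster rate. Write $F(x)=\max_uL(x,u)$, where

$$
L(x,u)=\frac1n\Big[u^\top(Ax-b)-\sum_i\ell_i^*(u_i)+\sum_jR_j(x_j)+p^\top x\Big].
$$

Let $\mathrm{PD}(x^0,u^0,P,D,m)$ return the average $(\bar x,\bar u)$ of $m$ primal–dual hybrid gradient iterations on $nL$, started at $(x^0,u^0)$, with step sizes $P/(C_0D)$ and $D/(C_0P)$. An iteration uses one product with $A$, one with $A^\top$, and $O(n)$ further operations. When $\|A\|_{\rm op}\le C_0$, Theorem 1 of Chambolle and Pock (2016) gives

$$
L(\bar x,u)-L(x,\bar u)\le\frac{2C_0PD}m\quad\text{whenever }\|x-x^0\|\le P,\ \|u-u^0\|\le D.\tag{10}
$$

The constants $C_5$ and $C_6$ below depend only on $K$.

> **Algorithm 1.** Input: $\epsilon\in(0,1]$, any $x\in\mathcal K$ and any $u\in\prod_i\operatorname{dom}\ell_i^*$.
>
> 1. Set $r=\epsilon^{1/3}$, $\varrho=2K^{3/2}$ and $S=\lceil\log_2(2K/r)\rceil$.
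> 2. While $\varrho>r$: set $(x,u)=\mathrm{PD}(x,u,2\varrho,2\varrho,\lceil C_6/\varrho\rceil)$ and halve $\varrho$.
> 3. Set $x^{(0)}=x$.
> 4. For $j=1,\dots,S$: set $D_j=2^jC_5r$, and let $x^{(j)}$ be the primal output of $\mathrm{PD}(x^{(j-1)},u,2^{1-j}r,2D_j,\lceil C_6S/r\rceil)$.
> 5. Output $x^{(S)}$.

**Theorem 3.** Suppose Assumption 1 holds. With probability at least $1-C\exp(-\kappa n\epsilon^{1/3})$, Algorithm 1 returns an $\epsilon$-optimal point. It uses $O(\epsilon^{-1/3}\log^2(2/\epsilon))$ products with $A$ and $A^\top$.

**Remark:** The first loop reaches distance $r$ from the primal and dual solutions in $O(1/r)$ products. The second loop converts this into objective accuracy $r^3$. Primal growth alone, used with homotopy smoothing (Xu, Yan, Lin and Yang, 2016), would give $\widetilde O(\epsilon^{-2/3})$.

Take $k=\lfloor\kappa_1nr\rfloor$ for a small constant $\kappa_1$. If $k=0$, the probability bound is vacuous. Otherwise assume $\Omega_0$, and assume (6) for both the problem and its dual.

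For the analysis, define $F^D(x)=\max\{L(x,u):\|u-u_*\|\le D\}$. The conjugate of a sum is an infimal convolution, so (3) gives

$$
F^D(x_*+h)-F_*=\min_\zeta\big\{\Gamma(h,\zeta)+D\|\zeta-Ah\|\big\}.\tag{11}
$$

The following lemma is proved in the appendix.

**Lemma 6.** On these events there is a constant $C_5\ge1$ with the following property. If $D\ge C_5r$ and $F^D(x)-F_*\le\epsilon'\le r^3$, then some $x'$ satisfies $\mathrm{gap}(x')\le\epsilon'$ and $\|x'-x\|\le C_5r^2/D$.

*Proof of Theorem 3.* We claim that $\|x-x_*\|\le\varrho$ and $\|u-u_*\|\le\varrho$ throughout the first loop. This holds initially, because both boxes have diameter at most $2K^{3/2}$.

Given the claim, (10) with comparator $x_*$ yields $F^\varrho(\bar x)-F_*\le8C_0\varrho^3/C_6$. By (11) and (6),

$$
\|\bar x-x_*\|\le C\big(C_6^{-1/3}+C_6^{-1/2}+\kappa_1\big)\varrho\le\varrho/2,
$$

for large $C_6$ and small $\kappa_1$. The same argument for the dual problem bounds $\|\bar u-u_*\|$. So the loop ends with both distances at most $r$, after $O(1/r)$ iterations.

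For the second loop, we show by induction that $x^{(j)}$ is within $2^{-j}r$ of a point with gap at most $jr^3/S$. For $j=0$, that point is $x_*$.

At stage $j$, use the point from stage $j-1$ as the comparator in (10). Every $u'$ with $\|u'-u_*\|\le D_j$ satisfies $\|u'-u\|\le2D_j$. Hence, for $C_6\ge8C_0C_5$,

$$
F^{D_j}(x^{(j)})-F_*\le\frac{(j-1)r^3}S+\frac{8C_0C_5r^3}{C_6S}\le\frac{jr^3}S.
$$

Lemma 6 completes the induction, since $C_5r^2/D_j=2^{-j}r$.

Finally, $D_S\ge2K$ is at least the diameter of the dual box. So $F^{D_S}=F$ and $\mathrm{gap}(x^{(S)})\le r^3=\epsilon$. The second loop uses $O(S^2/r)$ iterations. ∎

## 7. Applications in Risk Minimization

### 7.1 Regularized Classification and Regression

In the variable $x/\sqrt n$, the features are $\sqrt n\,a_i$, and their entries carry noise of constant variance. The bound on $\bar A$ says that the empirical second-moment matrix of the unperturbed features has bounded norm. A regularizer $R_j(x_j)=|x_j|$ corresponds to an $\ell_1$ weight of $n^{-1/2}$.

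Assumption 1 covers the hinge, generalized hinge, absolute, quantile and insensitive losses, on a box, with or without such a regularizer. The margins or labels $b$ and the linear term $p$ are perturbed as stated there. Theorems 1–3 apply to each of these problems.

### 7.2 Least Absolute Deviations with Outliers

In robust regression, the perturbations can come from the statistical model itself. Take independent features $a_i\sim N(0,\mathrm{Id}/n)$ and a parameter $x_0\in[-1,1]^d$. Suppose that $n$ labels equal $a_i^\top x_0$ plus standard Gaussian noise. Suppose that a further $n'\in[n/K,Kn]$ labels are fixed outliers of magnitude at least $n$. We minimize the sum of absolute residuals, divided by $n$, over $[-2,2]^d$.

With probability at least $1-Ce^{-\kappa n}$, each outlier residual has constant sign on the box. The outliers then contribute a constant and a linear term with $p\sim N(0,(n'/n)\,\mathrm{Id})$, independent of the clean data. After translation by $x_0$, this is an instance of Assumption 1. So the cubic law and the rates of Section 6 hold for this estimator with no added noise.

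## 8. Conclusion

For piecewise linear minimization with perturbed data in proportional dimension, the $\epsilon$-sublevel set has radius of order $\min\{\epsilon^{1/3},n^2\epsilon\}$. Local growth therefore gives an acceleration that persists as the dimension increases, with exponent $\theta=1/3$. Three questions remain open: the dependence on a vanishing noise level, whether perturbing $A$ alone suffices, and whether $\epsilon^{-1/3}$ matrix–vector products are necessary.

## Appendix A. Proof of Lemma 1

Fix $A$. On a cell, the equations in (3) define an affine map $t\mapsto(b,p)$. The vector $b$ depends only on $t_{\mathcal H}=(x_J,z_{I^c})$, and $p$ depends only on $t_{\mathcal V}=(v_{J^c},u_I)$. The map is invertible exactly when $A_{IJ}$ is square and invertible. Its absolute Jacobian is then $\det(A_{IJ})^2$, where an empty determinant equals one.

The images of all other cells are Lebesgue null. So is the image of the set of points that have some coordinate at a corner of its staircase. For every remaining $(b,p)$, system (3) has finitely many solutions.

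The solution set is nonempty and convex, being an affine image of the product of the primal and dual optimal sets. It is therefore a single point. The change-of-variables formula on each cell gives (4). ∎

## Appendix B. Proof of Lemma 2

Suppose $\|A\|_{\rm op}\le C_0$, and set $\vartheta=0$ otherwise. On a given cell, $g=(g_b,g_p)$ is an affine function $Nt-g_0$ of $t$, where $N$ is block diagonal with respect to $(t_{\mathcal H},t_{\mathcal V})$. Choose the constant $\Lambda$ so that $\Sigma=\Lambda-N^\top N\succeq\mathrm{Id}$ always holds. With an independent standard Gaussian vector $g'$, define

$$
\vartheta=\Sigma t+N^\top g_0+\Sigma^{1/2}g'=\Lambda t-N^\top g+\Sigma^{1/2}g'.
$$

On $\Omega_0$, equations (3) give $\|t\|\le C$. Hence $\Omega=\{\|A\|_{\rm op}\le C_0,\ \|\vartheta\|\le C\}$ satisfies claim 1.

By (4), the joint density of $(t,\vartheta)$ given $(\pi,A)$ is proportional, on $\prod_lT_l$, to

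$$
\exp\Big(-\tfrac12|Nt-g_0|^2-\tfrac12\big|\Sigma^{-1/2}(\vartheta-N^\top g_0-\Sigma t)\big|^2\Big).
$$

As a function of $t$, this is proportional to $\exp(\vartheta^\top t-\Lambda|t|^2/2)$. This proves the product form.

The mode of the $l$-th density is $\vartheta_l/\Lambda$ or a finite endpoint of $T_l$. Within distance one of it, the log-density is $C(1+|\vartheta_l|)$-Lipschitz. So the density is at least $1/e$ times its maximum on a subinterval of length $\kappa/(1+|\vartheta_l|)$, which gives the upper bound. The lower bound follows because the normalizing integral is at most $C\exp(\vartheta_l^2/(2\Lambda))$.

For claim 3, fix $(A,b)$ and a cell $\varpi$ whose affine map is invertible. Define $t_{\mathcal V}$ from $p$ by inverting that map, whether or not the result lies in $\prod T_l$. Define $\vartheta_{\mathcal V}$ by the formula above. These agree with the actual variables when $\pi=\varpi$.

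The same computation, now without truncation, shows that given $\vartheta_{\mathcal V}$ the $t_l$ are independent $N(\vartheta_l/\Lambda,1/\Lambda)$. We have $|\mathcal V|=d$. If $\|\vartheta_{\mathcal V}\|\le C$, at least $d/2$ of the $|\vartheta_l|$ are at most a constant. For each such index, $\Pr(t_l\notin T_l)\ge\kappa$, because $T_l$ omits a half-line that starts in $[-K,K]$. So the probability in claim 3 is at most $(1-\kappa)^{d/2}$. ∎

## Appendix C. Proof of Lemma 3

Condition on $(\pi,t)$. By (4), $A$ has density proportional to $\det(M)^2e^{-Q(A)}$, where

$$
Q(A)=\frac{n\|A-\bar A\|_F^2}{2\rho_A^2}+\frac{|Ax_*-z_*-\bar b|^2}{2\rho_b^2}+\frac{|A^\top u_*+v_*+\bar p|^2}{2\rho_p^2}.
$$

Since $|x_*|,|u_*|\le C\sqrt n$, the eigenvalues of the Hessian of $Q$ lie in $[\kappa n,Cn]$.

We condition further in one of two ways. Either we fix all entries of $A$ except one row $a$ of $M$, or we fix $A(\mathrm{Id}-hh^\top)$ for a given $|h|=1$ and put $a=Ah$. In both cases $\det M$ is affine in $a$.

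So the conditional law of $a$ is a Gaussian law $\nu$, with covariance eigenvalues in $[\kappa/n,C/n]$, reweighted by the square of an affine function. Every real Gaussian variable $Y$ satisfies $\mathrm EY^4\le3(\mathrm EY^2)^2$. Cauchy–Schwarz therefore gives, for $f\ge0$,

$$
\mathrm E[f(a)\mid\cdot\,]\le(3\,\mathrm E_\nu f^2)^{1/2}.\tag{12}
$$

**Claim 1.** Let $m_i^\top$ be the rows of $M$, and put

$$
H_i=(M^\top M-m_im_i^\top+\lambda^2)^{-1},\qquad X_i=n\lambda^2m_i^\top H_im_i,\qquad\Theta_i=\lambda^2\operatorname{tr}H_i.
$$

Let $\Theta=\lambda^2\operatorname{tr}(M^\top M+\lambda^2)^{-1}$, so that $\Theta\le\Theta_i$. Since $M$ is square, the Sherman–Morrison formula gives

$$
\Theta=\sum_i\frac1{1+m_i^\top H_im_i}\le n\lambda^2\sum_i\frac1{X_i}.
$$

The eigenvalues $\mu_j$ of $\lambda^2H_i$ lie in $[0,1]$. For $r\ge0$, whatever the mean of $\nu$,

$$
\mathrm E_\nu e^{-2rX_i}\le\prod_j(1+\kappa r\mu_j)^{-1/2}\le(1+\kappa r)^{-\Theta_i/2}.
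$$

The event $\Theta_i\ge8k$ is determined by the conditioning. On it, (12) gives $\mathrm E[e^{-rX_i}\mid\cdot\,]\le\sqrt3\,(1+\kappa r)^{-2k}$, and therefore

$$
\mathrm E[X_i^{-k}\mid\cdot\,]\le\frac{\sqrt3}{(k-1)!}\int_0^\infty\frac{r^{k-1}\,dr}{(1+\kappa r)^{2k}}\le\sqrt3\,(\kappa k)^{-k}.
$$

By Minkowski's inequality, the $L^k$ norm of $\Theta\mathbf 1\{\Theta\ge8k\}$ is at most $Cn^2\lambda^2/k=Ck$. Markov's inequality proves the claim.

**Claim 2.** We have $\|M^{-1}\|_F^2=\sum_i\delta_i^{-2}$, where $\delta_i$ is the distance from $m_i$ to the span of the other rows. Given the other entries, $\det(M)^2$ is proportional to $\delta_i^2$. Thus

$$
\mathrm E[\delta_i^{-2}\mid\cdot\,]=1/\mathrm E_\nu\delta_i^2\le Cn.
$$

**Claim 3.** We use Euclidean unit vectors, and may assume that $n$ is large. Fix $|h|=1$ and use the second conditioning. The gradient of $Q$ with respect to $a$ is

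$$
\frac n{\rho_A^2}(A-\bar A)h+\frac{x_*^\top h}{\rho_b^2}(b-\bar b)-\frac{h^\top(p-\bar p)}{\rho_p^2}u_*.
$$

On $\Omega_0$ its Euclidean norm is at most $Cn$, and $|a|\le C_0$. So $\Omega_0$ implies that the mean of $\nu$ has Euclidean norm at most $C$, a condition determined by the conditioning.

Under such a $\nu$, write $a=a'+\sqrt{\kappa/n}\,g''$, where $g''$ is standard Gaussian and independent of the Gaussian vector $a'$. With probability at least $1-e^{-n}$ we have $|a'|\le C$, so half the coordinates satisfy $|a_i'|\le C/\sqrt n$. Each of these independently satisfies $\varsigma_ia_i\ge2/\sqrt n$ with probability at least $\kappa$.

Chernoff's bound and (12) now give a constant $\gamma_0>0$ such that

$$
\Pr\Big(\Omega_0,\ \#\{i:\varsigma_i(Ah)_i\ge2/\sqrt n\}<\gamma_0n\Big)\le Ce^{-\gamma_0n}.
$$

Put $\delta_0=\sqrt{\gamma_0}/(4C_0)$. For small $\gamma_1$, the unit vectors with at most $\gamma_1n$ nonzero entries have a $\delta_0$-net of size at most $e^{\gamma_0n/2}$. Take a union bound over this net.

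Suppose that a unit vector $h$ has fewer than $\gamma_1n$ entries of magnitude at least $\gamma_1/\sqrt n$. Then it is within $\delta_0+2\gamma_1\sqrt K\le2\delta_0$ of a net point $h'$. On $\Omega_0$, at most $\gamma_0n/4$ entries of $A(h-h')$ exceed $1/\sqrt n$ in magnitude. So at least $3\gamma_0n/4$ indices satisfy $\varsigma_i(Ah)_i\ge1/\sqrt n$. Rescaling by $\sqrt n$ proves the claim. ∎

## Appendix D. Proof of Lemma 5

Keep $(A,b)$, replace $p$ by an independent copy $p'$, and mark the resulting objects by primes. By (3) and symmetry,

$$
-2\rho_p\,\mathrm E\langle g_p,x_*\rangle=\mathrm E\langle p-p',x_*'-x_*\rangle=\frac1n\,\mathrm E\sum_l(s_{*l}'-s_{*l})(y_{*l}'-y_{*l}).
$$

Every summand is nonnegative by monotonicity. Suppose that $\pi$ and $\pi'$ choose different segments at $l$, and that both slacks are at least $\gamma_3\le1/K$. Then both factors have magnitude at least $\gamma_3$, so the summand is at least $\gamma_3^2$.

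Let $\kappa$ be the constant in Lemma 2(3). For small $\gamma_2$, at most $e^{\kappa n/2}$ cells differ from a given cell in fewer than $\gamma_2n$ places. Condition on $(A,b,p)$ and apply Lemma 2(3) to $\pi'$. For large $n$, it follows that $\pi$ and $\pi'$ differ in at least $\gamma_2n$ places with probability at least $1/2$.

By Lemma 2, the expected number of slacks below $\gamma_3$ in the two solutions is at most $C\gamma_3n+Cne^{-\kappa n}$. This is at most $\gamma_2n/4$ for small $\gamma_3$ and large $n$. The displayed expectation is therefore at least $\gamma_3^2\gamma_2/4$. ∎

## Appendix E. Proof of Lemma 6

Put $h=x-x_*$. By (11), some $\Delta=(h,\zeta)$ satisfies $\Gamma(\Delta)+D\|q\|\le\epsilon'$, where $q=q(\Delta)$. Thus $\|q\|\le r^3/D\le r^2$, and (6) gives $\|h\|\le Cr$. If $q=0$, take $x'=x$.

Otherwise put $q^\circ=-r^2q/\|q\|$. Let $(y^\circ,s^\circ)$ solve (3) with $b$ replaced by $b-q^\circ$. Then $\Delta^\circ=y^\circ-y_*=(h^\circ,\zeta^\circ)$ has residual $q^\circ$. The displacement $s^\circ-s_*$ has zero residual in the dual problem.

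Let $\Gamma^{\rm dual}$ be the excess function of the dual problem, also normalized by $1/n$. The Fenchel equality gives

$$
\Gamma(\Delta^\circ)+\Gamma^{\rm dual}(s^\circ-s_*)=\langle s^\circ-s_*,y^\circ-y_*\rangle=\langle u^\circ-u_*,q^\circ\rangle\le r^2\|u^\circ-u_*\|.
$$

By (6) for the dual problem, $\|u^\circ-u_*\|\le C(r^2\|u^\circ-u_*\|)^{1/3}+Cr$. Hence $\|u^\circ-u_*\|\le Cr$ and $\Gamma(\Delta^\circ)\le Cr^3$. By (6) for the primal problem, $\|h^\circ\|\le Cr$.

Put $\mu=\|q\|/(r^2+\|q\|)$ and $\Delta'=(1-\mu)\Delta+\mu\Delta^\circ=(h',\zeta')$. Then $q(\Delta')=0$. For $x'=x_*+h'$ and large $C_5$, (G1) and convexity give

$$
\mathrm{gap}(x')\le\Gamma(\Delta)+Cr\|q\|\le\epsilon',\qquad\|x'-x\|\le\frac{C\|q\|}r\le\frac{C_5r^2}D.\qquad∎
$$
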